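\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\row}{^{\mathrm{row}}}
\newcommand{\col}{^{\mathrm{col}}}

\title{Truncation is nearly optimal for bilinear approximations\\ of matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a dense matrix product a bilinear algorithm can recover with a given number of multiplications. Suppose an algorithm over $\C$ uses $r$ multiplications and explains a fraction $\rho$ of $\E\norm{AB}_F^2$ for Gaussian $n\times n$ matrices. Its errors may be arbitrary, and $\rho$ may be polynomially small. We prove that a rectangular sub-product with $\rho n^3/(\log n)^{2+o(1)}$ terms can then be evaluated to relative error $1\%$ on Gaussian inputs with $O(r)$ multiplications. So, up to these factors, nothing improves on truncating the product and evaluating the retained part accurately. This gives an analogue of Sch\"onhage's theorem on partial matrix multiplication for inexact algorithms: $\rho n^3\le r^{3/\beta}$, where $\beta\in[2,\omega]$ is the exponent of bilinear multiplication at $1\%$ error. The inequality is tight in the exponent, so $\beta$ determines the whole trade-off between multiplications and explained fraction. We extend the bound to methods that adapt to separate short summaries of $A$ and $B$, such as truncated circulant, Fourier and randomized singular value decompositions, and to polynomial algorithms of low degree. We do not determine $\beta$ or prove that $\beta=\omega$.
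\end{abstract}

\noindent\textbf{Key words.} approximate matrix multiplication, bilinear algorithms, tensor rank, truncated decompositions, random embeddings.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 15A69, 68Q17, 68W20.

\section{Introduction}

Two $n\times n$ matrices can be multiplied exactly in $n^{\omega+o(1)}$ operations, and $\omega\le 9/4$ over $\C$ \cite{OpenAI}. Sampling and sketching save effort by giving up accuracy \cite{DKM,Sarlos,Pagh}. Kar, Hariprasad, Sai Gowri and Venkatapathi \cite{KHSV} aim at a relative error of about $1\%$ in $O(n^2\log n)$ operations. They split each factor into a few components that are cheap to multiply and a residue, and omit the product of the two residues. This works when the retained components dominate. For Gaussian matrices of mean zero, $k$ fixed circulant components recover only a fraction of about $2k/n$ of the product.

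Truncation gets some terms of the product right and ignores the others. A general approximation could instead mix all the entries, allow unwanted terms, and obtain a weak estimate of everything. Can this recover substantially more for the same effort? We show that for bilinear algorithms it cannot. Call $f=\rho n^3$ the \emph{yield} of an algorithm that explains a fraction $\rho$ of $\E\norm{AB}_F^2$ on Gaussian inputs. An algorithm that evaluates $f$ of the terms $A_{ij}B_{jl}$ and nothing else has yield $f$. Our results are as follows.

\begin{itemize}
\item Any algorithm with $r$ multiplications and yield $f$ gives an accurate algorithm with $O(r)$ multiplications for an $m_1\times m_2$ by $m_2\times m_3$ sub-product, where
\[
m_1m_2m_3=\Omega\bigl(f/(\log n\,\log\log n)^2\bigr)
\]
(Theorem~\ref{th:extract} and Corollary~\ref{cor:trunc}). In the main step, an extraction by linear substitutions, a loss of $\log^2n$ is unavoidable (Proposition~\ref{prop:sharp}).
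\item A single finite algorithm with $f>1$, however inaccurate, gives a randomized algorithm for all sizes that is accurate in the sense of \eqref{eq:accurate} below. Its total arithmetic cost has exponent arbitrarily close to $3\log r/\log f$ (Theorem~\ref{th:recursion}).
\item Let $\beta$ be the exponent of bilinear multiplication at $1\%$ error. For $0<\gamma\le\beta$, the largest fraction that $n^\gamma$ multiplications can explain is $n^{3\gamma/\beta-3+o(1)}$ (Theorem~\ref{th:tradeoff}). Corresponding upper bounds hold for adaptive decompositions and for polynomial algorithms of low degree (Theorems~\ref{th:adaptive} and~\ref{th:poly}).
\end{itemize}

The model for these statements is Sch\"onhage's theorem \cite{Schonhage}. It gives $\omega\le3\log r/\log f$ when $r$ multiplications evaluate a product with $f$ terms of two matrices with prescribed zeros. There the unwanted terms must vanish, at least in a limit, whereas here they may dominate the output. Karppa and Kaski \cite{KK} and Harris \cite{Harris} use randomized repetition of schemes that omit terms, and Malik and Becker \cite{MB} randomize inexact formulas to remove their bias. Such averaging pays a factor $1/\rho$, and leads to the exponent $\log_n(r/\rho)$. Ours is strictly smaller whenever $r<f<n^3$. Uffenheimer and Weinstein \cite{UW} determine the trade-off for algorithms that embed the product in one abelian convolution. The closest work is that of Alman and Zhang \cite{AZ}. They allow arbitrary unwanted terms, measure an algorithm by its \emph{efficacy}, which is essentially $\sqrt f$, and use it to detect one planted correlation. We show that the same hypothesis suffices to approximate an entire matrix product. None of our results improves the numerical bound $\beta\le9/4$.

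Notation and the required facts on bilinear algorithms follow. Section~\ref{sec:methods} describes the methods, Section~\ref{sec:analysis} proves the main theorems, and Section~\ref{sec:results} gives consequences and examples.

\subsection{Notations used}

The nuclear, spectral and Frobenius norms of a matrix are $\norm{\cdot}_*$, $\norm{\cdot}_2$ and $\norm{\cdot}_F$. A \emph{contraction} has spectral norm at most one. A \emph{Gaussian matrix} has independent real $\mathcal N(0,1)$ entries. We write $E_{ij}=e_ie_j^T$, and identify $\C^{p\times q}$ with $\C^p\otimes\C^q$ through $xz^T=x\otimes z$. For an operator $Z$ on this space, $Z\row$ is its partial trace over the second factor and $Z\col$ its partial trace over the first. Inner products are conjugate-linear in the first argument.

\subsection{Bilinear algorithms and their yield}\label{sec:bilinear}

A bilinear map $S$ of \emph{format} $(n_1,n_2,n_3)$ takes $A\in\C^{n_1\times n_2}$ and $B\in\C^{n_2\times n_3}$ to a finite-dimensional Hilbert space. The \emph{volume} of the format is $v=n_1n_2n_3$. The \emph{rank} of $S$ is the least number of products of a linear form in $A$ and a linear form in $B$ whose span contains every output coordinate. This is the usual count of multiplications. We use the Hilbert norm
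\[
\norm{S}^2=\sum_{i,j,j',l}\norm{S(E_{ij},E_{j'l})}^2=\E\norm{S(A,B)}^2,
\]
where $A$ and $B$ are independent Gaussian matrices.

A \emph{bilinear algorithm} is such a map $T$ with values in $\C^{n_1\times n_3}$. The exact product is $\M(A,B)=AB$, and $\norm{\M}^2=v$. The \emph{yield} and the \emph{explained fraction} of $T$ are
\[
f(T)=\frac{|\ip{\M}{T}|^2}{\norm{T}^2}=v-\min_{c\in\C}\norm{cT-\M}^2,
\qquad \rho(T)=\frac{f(T)}{v},
\]
with $f(0)=0$. A \emph{restriction} of $T$ is a map $(A,B)\mapsto R_3T(R_1A,R_2B)$, where the $R_i$ are arbitrary linear maps. Restriction does not increase rank.

Padding to a larger format by zeros preserves rank and yield. So does the cyclic rotation of the three arguments of the trilinear form $\tr(T(A,B)C)$, which rotates the format. The tensor product $T\otimes T'$ applies $T$ to block matrices and uses $T'$ for the block products. Formats and yields multiply under this operation, and ranks at most multiply.

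We define $\beta$ as the infimum of all $\gamma$ for which there are bilinear algorithms of format $(n,n,n)$ and rank $O(n^\gamma)$ with $\norm{T-\M}\le0.01\norm{\M}$. The outputs of such an algorithm span a space of dimension at least $0.99n^2$. Hence $2\le\beta\le\omega$.

Finally, a randomized algorithm with output $C$ is \emph{$\varepsilon$-accurate} if for every pair of inputs
\begin{equation}\label{eq:accurate}
\E\norm{C-AB}_F^2\le\varepsilon^2\,\mathcal E(A,B),\qquad
\mathcal E(A,B)=\max\Bigl\{\norm{AB}_F^2,\ \frac{\norm{A}_F^2\norm{B}_F^2}{n_2}\Bigr\}.
\end{equation}
The second quantity in the maximum is the mean of $\norm{AB}_F^2$ for Haar distributed singular vectors \cite[Lemma~3.1]{KHSV}. So \eqref{eq:accurate} gives relative error $\varepsilon$ whenever the product has at least this typical size. For Gaussian inputs, $\E\,\mathcal E(A,B)\le2v$.

\section{Methods}\label{sec:methods}

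\subsection{An inexact algorithm as a noisy measurement}

To a bilinear map $S$ we attach the linear map $K_S$ on $\C^{n_1\times n_3}$ given by
\[
K_S(xz^T)=\sum_{j=1}^{n_2}S(xe_j^T,\,e_jz^T).
\]
For a bilinear algorithm, $\ip{\M}{T}=\tr K_T$. If $A$ has $m$ columns, $B$ has $m$ rows, and $G$ is a Gaussian $n_2\times m$ matrix, then
\begin{equation}\label{eq:measure}
\E\,S(AG^T,GB)=m\,K_S(AB).
\end{equation}
The outputs of $S$ are therefore noisy linear measurements of $AB$. As we show below, the relative noise decreases with $m$. If there are $D$ useful measurements, we can hope to recover a product with about $D$ entries, provided that the measurements are spread over its rows and columns. The next lemma gives the decoder.

\begin{lemma}\label{lem:decode}
For every bilinear map $S\ne0$ there is a linear map $R$ such that $RS$ is a bilinear algorithm with $f(RS)\ge\norm{K_S}_*^2/\norm{S}^2$.
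\end{lemma}

\begin{proof}
Let $R$ be the adjoint of the partial isometry in the polar decomposition of $K_S$. Then $\ip{\M}{RS}=\tr(RK_S)=\norm{K_S}_*$ and $\norm{RS}\le\norm{S}$.
\end{proof}

\subsection{Truncating and levelling a spectrum}

We make the measurements uniform by truncating spectra at a suitable index.

\begin{lemma}\label{lem:level}
Let $Z\ne0$ be positive semidefinite, with at most $N$ nonzero eigenvalues $x_1\ge x_2\ge\cdots$. Suppose $x_1\le h\tr Z/N$. This always holds for $h=N$. Then some index $p$ satisfies
\[
p\,x_p\ge\frac{\tr Z}{2\ln(2h)},
\]
and there is a contraction $X$ with $p$ columns such that $X^*ZX=x_pI_p$.
\end{lemma}

\begin{proof}
Let $\mu=\max_p px_p$, so that $\mu\le Nx_1$. Then
\[
\tr Z\le\int_0^N\min\{x_1,\mu/u\}\,du=\mu\bigl(1+\ln(Nx_1/\mu)\bigr).
\]
Thus $z=\tr Z/\mu$ satisfies $z\le1+\ln(hz)$. Since $\ln z\le z/2+\ln2-1$, we get $z\le2\ln(2h)$. The columns of $X$ are $\sqrt{x_p/x_i}\,u_i$ for $i\le p$, where the $u_i$ are orthonormal eigenvectors.
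\end{proof}

We refer to this choice of $p$ and $X$ as \emph{levelling} $Z$.

\subsection{Extraction of a sub-product}

Algorithm~\ref{alg:extract} combines these operations. It is applied once, to the coefficients of $T$, and does not depend on the matrices to be multiplied. The dimensions in its fifth step are specified in the proof of Theorem~\ref{th:extract}. The first levelling of the rows reduces the loss in the second from logarithmic to doubly logarithmic.

\begin{algorithm}[ht]
\caption{Extraction of a sub-product from a bilinear algorithm $T$}\label{alg:extract}
\begin{algorithmic}[1]
\State Replace the outputs of $T$ by an orthonormal basis of their span, and call the map $S$.
\State Level $(K_S^*K_S)\row$ by a substitution $A\mapsto X_1A$.
\State Level $K_SK_S^*$ by a linear map on the outputs.
\State Level $(K_S^*K_S)\row$ again by a substitution $A\mapsto X_2A$.
\State Form $S'(A,B)=S(G_1AG_2^T,\,G_2BG_3^T)$, where $G_i$ is Gaussian with $m_i$ columns.
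\State Decode $S'$ as in Lemma~\ref{lem:decode}.
\end{algorithmic}
\end{algorithm}

\subsection{Randomization and averaging}

Once $\rho$ is a constant, averaging gives any required tolerance. Randomizing an inexact formula by the symmetries of the product is a known device \cite{KK,MB}, and we include the version that we need.

\begin{lemma}\label{lem:average}
Let $T$ be a bilinear algorithm with $\rho=\rho(T)>0$. Let $U_1,U_2,U_3$ be independent unitaries of orders $n_1,n_2,n_3$, each Haar distributed or drawn from a unitary $2$-design. Put
\[
C=\frac{v}{\ip{\M}{T}}\;U_1^*\,T(U_1AU_2^*,\,U_2BU_3^*)\,U_3 .
\]
Then $\E C=AB$ and $\E\norm{C}_F^2\le2\mathcal E(A,B)/\rho$. Hence the average of $\lceil2/(\rho\varepsilon^2)\rceil$ independent copies of $C$ is $\varepsilon$-accurate.
\end{lemma}

\begin{proof}
All the moments involved are the same for a $2$-design as for Haar measure. Averaging over $U_2$ gives $\E\,T(AU_2^*,U_2B)=K_T(AB)/n_2$. Averaging over $U_1$ and $U_3$ then replaces $K_T$ by $(\tr K_T/(n_1n_3))I$. So $\E C=AB$.

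Regard $z=(U_1AU_2^*)\otimes(U_2BU_3^*)$ as a vector in $\C^{n_1}\otimes(\C^{n_2}\otimes\C^{n_2})\otimes\C^{n_3}$. By Schur's lemma,
\[
\E\,zz^*=\frac{I}{n_1}\otimes\Xi\otimes\frac{I}{n_3},
\]
where $\Xi$ is scalar on the line through $\sum_je_j\otimes e_j$ and scalar on its orthogonal complement. The eigenvalue on the line is $\norm{AB}_F^2/n_2$. Since $\tr\Xi=\norm{A}_F^2\norm{B}_F^2$, the other eigenvalue, present when $n_2\ge2$, is at most
\[
\frac{\norm{A}_F^2\norm{B}_F^2}{n_2^2-1}\le\frac{2\norm{A}_F^2\norm{B}_F^2}{n_2^2}.
\]
Thus $\norm{\E\,zz^*}_2\le2\mathcal E(A,B)/v$, and
$\E\norm{C}_F^2\le2v\,\mathcal E(A,B)\norm{T}^2/|\ip{\M}{T}|^2=2\mathcal E(A,B)/\rho$.
\end{proof}

\section{Analysis: yield, rank and relative error}\label{sec:analysis}

We first analyze the extraction and then derive the trade-off from it. The last part of the section treats algorithms that are not bilinear.

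\subsection{The extraction theorem}

The following is a form of the usual variance bound for a trace estimator. Its application to one tensor factor at a time follows the decoupling method of quantum information theory \cite{HOW}.

\begin{lemma}\label{lem:gauss}
If $G$ is a Gaussian $n\times m$ matrix and $Z\in\C^{n\times n}$, then
\begin{equation}\label{eq:gauss1}
\E\norm{G^TZG}_F^2\le m|\tr Z|^2+2m^2\norm{Z}_F^2 .
\end{equation}
Let $G,G'$ be independent Gaussian matrices with $m$ and $m'$ columns. For every operator $Q$ on the tensor product of their target spaces, $H=(G\otimes G')^TQ(G\otimes G')$ satisfies
\begin{equation}\label{eq:gauss2}
\E\norm{H}_F^2\le mm'\Bigl(|\tr Q|^2+2m\norm{Q\row}_F^2+2m'\norm{Q\col}_F^2+4mm'\norm{Q}_F^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
An off-diagonal entry of $G^TZG$ has second absolute moment $\norm{Z}_F^2$. For a diagonal entry this moment is $|\tr Z|^2+\norm{Z}_F^2+\tr(Z\overline Z)\le|\tr Z|^2+2\norm{Z}_F^2$. Summing over the entries gives \eqref{eq:gauss1}. This is an inequality between positive semidefinite Hermitian forms in $Z$, and such inequalities are preserved by tensor products. The product of the inequalities for $G$ and $G'$ is \eqref{eq:gauss2}.
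\end{proof}

For a format with $n=\max_in_i$, put
\[
L=2\ln(2n^2),\qquad \ell=2\ln(2L),\qquad \Lambda=4L^2\ell^2=O\bigl((\log n\,\log\log n)^2\bigr).
\]

\begin{theorem}[Extraction]\label{th:extract}
Let $T$ be a bilinear algorithm of format $(n_1,n_2,n_3)$, rank at most $r\ge1$, and yield $f\ge\Lambda r$. Then $T$ has a restriction $T'$ of some format $(m_1,m_2,m_3)$, with $m_i\le n_i$, such that
\[
\rho(T')\ge\frac1{27},\qquad m_1m_2m_3\ge\frac f\Lambda .
\]
\end{theorem}

\begin{proof}
We follow the steps of Algorithm~\ref{alg:extract}.

\emph{Step 1: orthonormal outputs.}
Let $S_0$ list an orthonormal basis of the span of the entries of $T$, regarded as bilinear forms. It has $N\le\min\{r,n^2\}$ outputs and is a restriction of $T$. For every matrix $Y$ with $N$ columns we have $\norm{YS_0}=\norm{Y}_F$. Write $K_0=K_{S_0}$ and $T=Y_0S_0$. The Cauchy--Schwarz inequality gives
\[
f=\frac{|\tr(Y_0K_0)|^2}{\norm{Y_0}_F^2}\le\norm{K_0}_F^2 .
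\]
Applied to the sum over $j$ that defines $K_0$, it also gives $\norm{yK_0}_F^2\le n_2\norm{yS_0}^2=n_2$ for every unit row vector $y$. Hence $\norm{K_0}_2^2\le n_2$.

\emph{Step 2: the rows.}
Level $(K_0^*K_0)\row$, obtaining a contraction $X_1$ with $p\le n_1$ columns. Let $S_1(A,B)=S_0(X_1A,B)$ and $K_1=K_{S_1}=K_0(X_1\otimes I)$. By Lemma~\ref{lem:level},
\[
(K_1^*K_1)\row=\frac{f_1}{p}I_p,\qquad f_1=\norm{K_1}_F^2\ge\frac fL .
\]
Since $X_1$ is a contraction, $\norm{YS_1}\le\norm{Y}_F$ for every $Y$.

\emph{Step 3: the outputs.}
Level $K_1K_1^*$. This gives an index $D\le N$, an eigenvalue $d\le n_2$, and a contraction $Y$ with $D$ rows, such that
\begin{equation}\label{eq:dD}
dD\ge\frac{f_1}{L}\ge\frac f{L^2},\qquad (YK_1)^*(YK_1)=dP .
\end{equation}
Here $P$ is the orthogonal projection onto the $D$ leading right singular vectors of $K_1$. We have $\norm{YS_1}^2\le D$. Moreover $dP\preceq K_1^*K_1$, so
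\[
\norm{P\row}_2\le\frac{f_1}{pd}\le L\,\frac Dp .
\]

\emph{Step 4: the rows again.}
The matrix $P\row$ has order $p$ and trace $D$, so Lemma~\ref{lem:level} applies to it with $h=L$. We obtain a contraction $X_2$ with $q\le p$ columns and a number $\eta>0$ such that $X_2^*P\row X_2=\eta I_q$ and $q\eta\ge D/\ell$. Define
\[
S(A,B)=YS_1(X_2A,B),\qquad Q=(X_2\otimes I)^*P(X_2\otimes I),\qquad w=\tr Q .
\]
Then $S$ has format $(q,n_2,n_3)$, and
\begin{equation}\label{eq:state}
\norm{S}^2\le D,\qquad K_S^*K_S=dQ,\qquad 0\preceq Q\preceq I,\qquad Q\row=\eta I_q,\qquad w=q\eta\ge\frac D\ell .
\end{equation}

\emph{Step 5: the dimensions and the embedding.}
Take
\[
m_2=\lfloor d/\ell\rfloor,\qquad
(m_1,m_3)=\begin{cases}(q,\ \lfloor\eta\rfloor)&\text{if }\eta\ge1,\\ (\max\{1,\lfloor w\rfloor\},\ 1)&\text{if }\eta<1.\end{cases}
\]
From \eqref{eq:dD}, $D\le r$ and $f\ge\Lambda r$ we get $d\ge4\ell^2\ge\ell$. Hence $m_2\ge1$ and $m_2\ge d/(2\ell)$. In both cases $m_1m_3\ge w/2$. The volume $v'=m_1m_2m_3$ therefore satisfies
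\[
v'\ge\frac{dw}{4\ell}\ge\frac{dD}{4\ell^2}\ge\frac f\Lambda .
\]
Also $m_1\le q\le n_1$ and $m_2\le d\le n_2$. Since $Q\preceq I$ implies $\eta\le n_3$, we have $m_3\le n_3$.

By \eqref{eq:state},
\[
\norm{Q\row}_2=\eta,\qquad \norm{Q\col}_2\le\min\{q,w\},\qquad \norm{Q}_2\le\min\{1,w\}.
\]
Our choice makes each of $m_1\eta$, $m_3\min\{q,w\}$ and $m_1m_3\min\{1,w\}$ at most $w$. The three matrices $Q\row$, $Q\col$ and $Q$ are positive semidefinite with trace $w$. Using $\norm{Z}_F^2\le\norm{Z}_2\tr Z$ for each, we obtain
\begin{equation}\label{eq:three}
m_1\norm{Q\row}_F^2\le w^2,\qquad m_3\norm{Q\col}_F^2\le w^2,\qquad m_1m_3\norm{Q}_F^2\le w^2 .
\end{equation}

Let $G_1,G_2,G_3$ be independent Gaussian matrices of sizes $q\times m_1$, $n_2\times m_2$ and $n_3\times m_3$. Set $S'(A,B)=S(G_1AG_2^T,G_2BG_3^T)$. We bound $\norm{S'}$ from above and $\norm{K_{S'}}_*$ from below.

For the upper bound, let $Z^{ils}$ be the $n_2\times n_2$ matrix whose $(j,j')$ entry is the $s$th coordinate of $S(E_{ij},E_{j'l})$. Averaging first over $G_1$ and $G_3$, and then using \eqref{eq:gauss1}, gives
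\begin{align}
\E\norm{S'}^2&=m_1m_3\sum_{i,l,s}\E\norm{G_2^TZ^{ils}G_2}_F^2\notag\\
&\le m_1m_3\bigl(m_2\norm{K_S}_F^2+2m_2^2\norm{S}^2\bigr)
\le v'(dw+2m_2D)\le3v'dw .\label{eq:upper}
\end{align}
The last inequality uses $m_2D\le dD/\ell\le dw$.

For the lower bound, let $H=(G_1\otimes G_3)^TQ(G_1\otimes G_3)$. Then $\E\tr H=m_1m_3w$. By \eqref{eq:gauss2} and \eqref{eq:three}, $\E\tr H^2\le9m_1m_3w^2$. H\"older's inequality gives
$\E\tr H\le(\E\tr H^{1/2})^{2/3}(\E\tr H^2)^{1/3}$, and so
\[
\E\tr H^{1/2}\ge\tfrac13m_1m_3\sqrt w .
\]
As in \eqref{eq:measure}, the mean of $K_{S'}$ over $G_2$ is $m_2K_S(G_1\otimes G_3)$. The nuclear norm of this matrix is $m_2\sqrt d\,\tr H^{1/2}$. By Jensen's inequality,
\begin{equation}\label{eq:lower}
\E\norm{K_{S'}}_*\ge\tfrac13v'\sqrt{dw}.
\end{equation}

\emph{Step 6: decoding.}
Inequalities \eqref{eq:upper} and \eqref{eq:lower} imply
\[
\E\norm{K_{S'}}_*^2\ge\frac{v'^2dw}{9}\ge\frac{v'}{27}\,\E\norm{S'}^2>0 .
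\]
Hence some outcome has $S'\ne0$ and $\norm{K_{S'}}_*^2\ge v'\norm{S'}^2/27$. For this outcome, Lemma~\ref{lem:decode} gives a restriction $T'$ of $T$ with $f(T')\ge v'/27$.
\end{proof}

The hypothesis $f\ge\Lambda r$ only excludes algorithms that gain little over the naive one. It is not needed for the following statement.

\begin{corollary}[Truncation is nearly optimal]\label{cor:trunc}
Let $T$ be any bilinear algorithm of format $(n_1,n_2,n_3)$, rank at most $r\ge1$, and yield $f$. There is a format $(m_1,m_2,m_3)$ with $m_i\le n_i$ and $m_1m_2m_3\ge f/(2\Lambda)$ that has
\begin{enumerate}
\item[(i)] a bilinear algorithm of rank at most $r$ with $\rho\ge1/27$;
\item[(ii)] for each $\varepsilon>0$, an $\varepsilon$-accurate randomized bilinear algorithm of rank at most $\lceil54/\varepsilon^2\rceil r$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $f\ge\Lambda r$, part (i) is Theorem~\ref{th:extract}. Otherwise start from the format $(1,1,1)$ and increase one dimension at a time by one. Each step at most doubles the volume. We can therefore stop at a format with $m_i\le n_i$ and volume between $\min\{r,v\}/2$ and $r$. This volume is at least $f/(2\Lambda)$, because $f<\Lambda r$ and $f\le v$. The naive algorithm evaluates it exactly. Part (ii) follows from (i) and Lemma~\ref{lem:average}.
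\end{proof}

Thus one can multiply the leading $m_1\times m_2$ block of $A$ by the leading $m_2\times m_3$ block of $B$ accurately and return zero elsewhere. This uses $O(r)$ multiplications and has yield $\Omega(f/\Lambda)$.

\subsection{Recursion and the trade-off}

Using $T$ recursively $j$ times reduces the explained fraction to $\rho(T)^j$, so the usual recursion is not accurate. Extraction reduces this loss to a constant for each level of a much larger base algorithm.

\begin{theorem}\label{th:recursion}
Let $T$ be a fixed bilinear algorithm of any format, with rank $r$ and yield $f>1$. Put $\tau=3\log r/\log f$ and fix $\delta>0$. For all $n$ and $0<\varepsilon\le1$ there is an unbiased, $\varepsilon$-accurate randomized algorithm for $n\times n$ matrices that uses
\[
O(\varepsilon^{-2}n^{\tau+\delta})
\]
arithmetic operations over $\C$, including additions and scalings. The algorithm is bilinear for each outcome of its random choices. The implied constant depends only on $T$ and $\delta$.
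\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:trunc}(i) to $T^{\otimes k}$. We obtain an algorithm of rank at most $r^k$, with $\rho\ge1/27$ and volume $m$, where
\[
\log m\ge k\log f-O(\log k).
\]
The tensor product of its three cyclic rotations is an algorithm $T_0$ of format $(m,m,m)$. It has rank at most $R=r^{3k}$ and explains a fraction at least $\rho_0=27^{-3}$. Step~1 of the proof of Theorem~\ref{th:extract} shows, for any algorithm, that $f\le Nn_2$ with $N$ at most the rank. Applied to $T_0$, this gives $m^2\le R/\rho_0$. Fix $k$ so large that $m\ge2$ and
\[
\log(R/\rho_0^2)\le(\tau+\delta/2)\log m .
\]

Given $n$, let $j$ be the least positive integer with $m^j\ge n$. Block recursion evaluates $T_0^{\otimes j}$ in $O(j\max\{R,m^2\}^j)=O(j(R/\rho_0)^j)$ operations. Pad this algorithm and the inputs by zeros to order $2^b\in[m^j,2m^j)$. The padded algorithm explains a fraction at least $\rho_0^j/8$. Padding the inputs does not increase $\mathcal E(A,B)$.

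Now apply Lemma~\ref{lem:average} with uniformly random elements of the Clifford group on $b$ qubits. They form a unitary $2$-design \cite{DCEL}. Each can be sampled in time polynomial in $b$ and, up to a phase, written as a product of $O(b^2)$ one- and two-qubit gates \cite{AG,KS}. Applying one to a matrix therefore costs $O(b^24^b)=O(j^2(R/\rho_0)^j)$ operations. We need $O(\varepsilon^{-2}\rho_0^{-j})$ repetitions, so the total is
\[
O\bigl(\varepsilon^{-2}j^2(R/\rho_0^2)^j\bigr)=O(\varepsilon^{-2}n^{\tau+\delta}).\qedhere
\]
\end{proof}

\begin{theorem}[The trade-off]\label{th:tradeoff}
Every bilinear algorithm $T$ of any format and rank at most $r$ satisfies
\begin{equation}\label{eq:main}
f(T)\le r^{3/\beta}.
\end{equation}
Conversely, for each $\delta>0$ there is $c_\delta>0$ such that, for every $r\ge1$, some algorithm of rank at most $r$ has yield at least $c_\delta r^{3/(\beta+\delta)}$. For each fixed $0<\gamma\le\beta$,
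\begin{equation}\label{eq:curve}
\sup\{\rho(T):\ T\text{ has format }(n,n,n)\text{ and rank at most }n^\gamma\}=n^{3\gamma/\beta-3+o(1)} .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:main} is immediate when $f(T)\le1$. Otherwise use Theorem~\ref{th:recursion} with $\varepsilon=1/200$. On Gaussian inputs the mean squared error is at most $2\varepsilon^2n^3<10^{-4}n^3$. Some outcome of the random choices is thus a bilinear algorithm of rank $O(n^{\tau+\delta})$ within distance $0.01\norm{\M}$ of $\M$. Hence $\beta\le\tau$, which is \eqref{eq:main}.

By the definition of $\beta$, there is $C\ge1$ such that every format $(m,m,m)$ has an algorithm of rank at most $Cm^{\beta+\delta}$ and yield at least $0.99m^3$. Take $m=\lfloor(r/C)^{1/(\beta+\delta)}\rfloor$, or use one scalar product if this number is zero. This proves the converse. For $r=n^\gamma$ we have $m\le n$, so padding by zeros gives the lower bound in \eqref{eq:curve}. The upper bound is \eqref{eq:main}.
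\end{proof}

In particular, $\beta=\inf_T3\log\operatorname{rank}(T)/\log f(T)$, taken over all $T$ with $f(T)>1$. The value of $\beta$ does not depend on the choice of $1\%$ in its definition.

\subsection{Adaptive decompositions and polynomial algorithms}\label{sec:adaptive}

The methods of \cite{KHSV} select their components after inspecting the matrices, so they are not bilinear. They are bilinear once the selection is made, and we now bound what such a selection can gain. In this subsection $A$ and $B$ are independent Gaussian $n\times n$ matrices. For a method with output $F(A,B)$, put
\[
g(F)=n^3-\E\norm{F(A,B)-AB}_F^2 .
\]
A method with relative root-mean-square error $\varepsilon$ has $g(F)=(1-\varepsilon^2)n^3$. Randomized methods are covered by conditioning on their random choices.

A \emph{summary} of $A$ is any measurable function $s=s(A)$. Let
\[
\Sigma_s=\E[\operatorname{vec}(A)\operatorname{vec}(A)^T\mid s],\qquad \xi(s)=\E\norm{\Sigma_s^{1/2}-I}_F^2 .
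\]

\begin{lemma}\label{lem:summary}
If $s$ takes at most $e^h$ values, then $\xi(s)\le2h$. If $s$ is a function of $h$ fixed real linear forms in $A$, then also $\xi(s)\le2h$.
\end{lemma}

\begin{proof}
In the first case, consider a value of $s$ with probability $\pi>0$. The conditional law of $A$ has relative entropy $\ln(1/\pi)$ with respect to the Gaussian law. Among laws with a given second moment matrix, the centered Gaussian has the largest differential entropy. So the eigenvalues $\lambda_i$ of $\Sigma_s$ satisfy
\[
2\ln(1/\pi)\ge\sum_i(\lambda_i-1-\ln\lambda_i)\ge\sum_i(\sqrt{\lambda_i}-1)^2 .
\]
Averaging gives $\xi(s)\le2h$, since the entropy of $s$ is at most $h$.

In the second case, let the forms span a space of dimension $h'\le h$. The component of $A$ orthogonal to this space is centered and independent of the component in it. Hence $\Sigma_s=\Sigma'\oplus I$, where $\Sigma'$ has order $h'$ and $\E\tr\Sigma'=h'$. Now use $\norm{\Sigma'^{1/2}-I}_F^2\le\tr\Sigma'+h'$.
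\end{proof}

\begin{theorem}\label{th:adaptive}
Let $s$ be a summary of $A$ and $t$ a summary of $B$. Suppose $F(A,B)=T_{s,t}(A,B)$, where each $T_{s,t}$ is a bilinear algorithm of rank at most $r$. Then
\[
g(F)\le\Bigl(r^{3/(2\beta)}+\sqrt{n\,\xi(s)}+\sqrt{n\,\xi(t)}\Bigr)^2 .
\]
No cost is charged for computing the summaries or for choosing $T_{s,t}$.
\end{theorem}

\begin{proof}
For linear maps $X,Y$ on $\C^{n\times n}$, write $S[X,Y]$ for the map $(A,B)\mapsto S(XA,YB)$. Put $X=\Sigma_s^{1/2}$ and $Y=\Sigma_t^{1/2}$. Conditionally on $(s,t)$ the two inputs remain independent. So for any bilinear $S$, the conditional mean of $\norm{S(A,B)}^2$ is $\norm{S[X,Y]}^2$. Let $T'=T_{s,t}[X,Y]$ and $\M'=\M[X,Y]$. Then
\[
g(F)=\E\bigl(\norm{\M'}^2-\norm{T'-\M'}^2\bigr)\le\E\,\frac{|\ip{\M'}{T'}|^2}{\norm{T'}^2},
\]
where the ratio is read as zero if $T'=0$. The rank of $T'$ is at most $r$. By \eqref{eq:main}, the ratio is at most $(r^{3/(2\beta)}+\norm{\M'-\M})^2$.

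Write $\M'-\M=\M[X-I,Y]+\M[I,Y-I]$. Since $t$ is independent of $s$ and $\E\,\Sigma_t=I$,
\[
\E\norm{\M[X-I,Y]}^2=\E\norm{\M[X-I,I]}^2=n\,\xi(s).
\]
Likewise $\E\norm{\M[I,Y-I]}^2=n\,\xi(t)$. Minkowski's inequality completes the proof.
\end{proof}

Nonlinear arithmetic of low degree does not help either. The proof extracts a bilinear part from a program, as in Strassen's classical argument \cite{Strassen73}, but does so at a random point.

\begin{theorem}\label{th:poly}
Let $F$ be computed by a division-free straight-line program with $r$ nonscalar multiplications, and suppose its outputs have degree at most $\Delta$. Then
\[
g(F)\le\tfrac14\Delta^2(2r)^{3/\beta}.
\]
\end{theorem}

\begin{proof}
Let $J$ be the mixed derivative $\partial_A\partial_BF$ at the Gaussian point $(A,B)$, regarded as a bilinear algorithm. A multiplication $u\cdot u'$ in the program contributes the two products $\partial_Au\cdot\partial_Bu'$ and $\partial_Au'\cdot\partial_Bu$. By induction, the mixed derivative of every intermediate result lies in the span of these products. So $J$ has rank at most $2r$.

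Gaussian integration by parts gives $\E\ip{AB}{F}=\E\ip{\M}{J}$. Let $F_{a,b}$ be the Hermite component of $F$ of degree $a$ in $A$ and $b$ in $B$. Then
\[
\E\norm{J}^2=\sum_{a+b\le\Delta}ab\,\E\norm{F_{a,b}}_F^2\le\tfrac14\Delta^2\,\E\norm{F}_F^2 .
\]
By \eqref{eq:main}, $|\E\ip{AB}{F}|^2\le(2r)^{3/\beta}\,\E\norm{J}^2$. For $F\ne0$ the claim follows from $g(F)\le|\E\ip{AB}{F}|^2/\E\norm{F}_F^2$. For $F=0$ we have $g(F)=0$.
\end{proof}

\section{Consequences and examples}\label{sec:results}

\subsection{Truncated decompositions}

The first-order product of \cite{KHSV} is $AB-(A-\tilde A)(B-\tilde B)$. Suppose $\tilde A$ and $\tilde B$ each retain $k$ fixed circulant components. The normalized products of a cyclic shift and a diagonal character form an orthonormal basis of $\C^{n\times n}$. The product of two basis elements has squared norm $1/n$, and the scheme omits exactly $n^2(n-k)^2$ such products. Its yield is therefore $2kn^2-k^2n$, and its rank is at most $2kn^2$.

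The adaptive versions fall under Theorem~\ref{th:adaptive}. Table~\ref{tab:summaries} lists their summaries, with the bounds given by Lemma~\ref{lem:summary}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Decomposition & Summary of $A$ & Bound on $\xi$\\
\midrule
Circulant & indices of the $k$ retained components & $2k\ln n$\\
Fourier sparsification & $k$ retained indices in each row & $2nk\ln n$\\
Randomized partial SVD & the sketch $A\phi$, where $\phi$ has $k$ columns & $2nk$\\
\bottomrule
\end{tabular}
\caption{The decompositions of \cite{KHSV} as summaries.}\label{tab:summaries}
\end{table}

Theorem~\ref{th:adaptive} also covers every other decomposition with $\xi=o(n^2)$, followed by any bilinear treatment of the components and residues. Such a method needs $\Omega(n^\beta)$ multiplications to reach a fixed relative error below one on Gaussian matrices. If one of them reached such an error with $n^{2+o(1)}$ multiplications, then $\beta=2$. Theorem~\ref{th:recursion} would then give $\varepsilon$-accurate multiplication of all matrices in $O(\varepsilon^{-2}n^{2+\delta})$ operations for every $\delta>0$, with no adaptive decomposition.

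\subsection{Weak approximations at quadratic cost}

Suppose a family of bilinear algorithms has rank $n^{2+o(1)}$ and explains a fraction $n^{-x}$, where $0<x<1$. Averaging gives accurate multiplication with exponent $2+x$. Theorem~\ref{th:recursion} gives $6/(3-x)$; see Table~\ref{tab:weak}. Truncation and the bound $\omega\le9/4$ attain the fraction $n^{-1/3-o(1)}$ at this rank. Any fixed $x<1/3$ would therefore give multiplication at $1\%$ error with an exponent below $9/4$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$x$ & $0.1$ & $0.25$ & $0.3$ & $1/3$ & $0.5$\\
\midrule
Averaging & $2.100$ & $2.250$ & $2.300$ & $2.333$ & $2.500$\\
Extraction & $2.069$ & $2.182$ & $2.222$ & $2.250$ & $2.400$\\
\bottomrule
\end{tabular}
\caption{Exponents, rounded, that would follow from explaining a fraction $n^{-x}$ with $n^{2+o(1)}$ multiplications. We do not construct such algorithms for $x<1/3$.}\label{tab:weak}
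\end{table}

\subsection{Efficacy and simultaneous products}

The efficacy of a real bilinear algorithm $T$ with output entries $T_{il}$ is defined in \cite{AZ} by
\[
\eff(T)^2=\sum_{i,l}\frac{|\ip{\M_{il}}{T_{il}}|^2}{\norm{T_{il}}^2},
\]
with zero entries omitted. Alman and Zhang bound the exponent of the light bulb problem in terms of the ratio $\log\operatorname{rank}(T)/\log\eff(T)$. For exact multiplication the infimum of this ratio is $2\omega/3$. We can identify the infimum over all algorithms. The statement concerns this ratio alone, and not their further use of hashing.

\begin{corollary}
The infimum of $\log\operatorname{rank}(T)/\log\eff(T)$ over real bilinear algorithms with $\eff(T)>1$ is $2\beta/3$.
\end{corollary}

\begin{proof}
Replace each $T_{il}$ by the orthogonal projection of $\M_{il}$ onto its span. This does not increase the rank, and the new algorithm has yield $\eff(T)^2$. So \eqref{eq:main} gives the lower bound. Conversely, $\eff(T)^2\ge f(T)$ by the Cauchy--Schwarz inequality. Take the real parts of the coefficients of the algorithms that define $\beta$. This does not increase their error, and their real rank is at most four times the original rank. They give the upper bound.
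\end{proof}

Sch\"onhage's asymptotic sum inequality \cite{Schonhage} also has an inexact version. Given \eqref{eq:main}, it follows by the standard argument.

\begin{corollary}
Let $T_1,\dots,T_p$ be bilinear algorithms on independent inputs. If their direct sum has rank at most $r$, then
\[
\sum_{i=1}^pf(T_i)^{\beta/3}\le r .
\]
\end{corollary}

\begin{proof}
Fix $\delta>0$ and integers $k_i\ge0$ with sum $k$. Let $\mu\le p^k$ be the corresponding multinomial coefficient. The $k$th tensor power of the direct sum contains $\mu$ independent copies of $S=\bigotimes_iT_i^{\otimes k_i}$. By Theorem~\ref{th:tradeoff}, some $T$ of rank at most $\mu$ has yield at least $c_\delta\mu^{3/(\beta+\delta)}$. The algorithm $T\otimes S$ is a restriction of these $\mu$ copies, so its rank is at most $r^k$. Applying \eqref{eq:main} to it gives
\[
\mu\prod_if(T_i)^{k_i\beta/3}\le c_\delta^{-\beta/3}\mu^{\delta/(\beta+\delta)}r^k\le c_\delta^{-\beta/3}p^{k\delta}r^k .
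\]
Sum over the at most $(k+1)^p$ choices of the $k_i$ and take $k$th roots. Then let $k\to\infty$ and $\delta\to0$.
\end{proof}

\section{Conclusion}

For bilinear algorithms, an accurately evaluated rectangular truncation comes within logarithmic factors of the best approximation of a Gaussian matrix product, using a constant multiple of the same number of multiplications. Consequently the single exponent $\beta$ governs the trade-off, from a vanishing explained fraction up to an error of $1\%$. Short separate summaries of the inputs and polynomial arithmetic of subpolynomial degree do not lower this exponent. Conversely, any finite inexact formula with $f>r^{4/3}$ would give accurate multiplication with an exponent below $9/4$, however large its own error.

The results concern exact arithmetic and make no claim of practical speed or numerical stability. The main question left open is whether $\beta=\omega$. By Theorem~\ref{th:tradeoff}, this is equivalent to the inequality $f(T)\le\operatorname{rank}(T)^{3/\omega}$ for all bilinear algorithms $T$.

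\appendix

\section{The logarithmic loss in the extraction}

We show that Theorem~\ref{th:extract} is sharp up to the factor $(\log\log n)^2$.

\begin{proposition}\label{prop:sharp}
For infinitely many $n$ there is a bilinear algorithm $T$ of format $(n,n,n)$ that satisfies the hypothesis of Theorem~\ref{th:extract} and has the following property. Every restriction $T'$ of $T$ with $\rho(T')\ge1/27$ has volume $O(f(T)/\log^2n)$.
\end{proposition}

\begin{proof}
Let $N=2^h$. Let $T_N$ have format $(N,N,N)$ and evaluate exactly those terms $A_{ij}B_{jl}$ with $ijl\le N$. Its yield is the number $\nu=\Theta(N\log^2N)$ of such triples. Let $T$ be the tensor product of $T_N$ with the exact product of order $N$, so that $n=N^2$ and $f(T)=\nu8^h=\Theta(N^4\log^2N)$. By Strassen's algorithm \cite{Strassen69}, $T$ has rank at most $\nu7^h$. The hypothesis of Theorem~\ref{th:extract} thus holds for large $h$.

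Each retained triple lies in a box
\[
i<2^{x+1},\qquad j<2^{y+1},\qquad l<2^{z+1},
\]
where $x,y,z$ are nonnegative integers with $x+y+z=h$. Assign each triple to one such box. This writes $T$ as a sum of parts. The part for $(x,y,z)$ involves at most $4N^22^{x+y}$ entries of $A$, $4N^22^{y+z}$ entries of $B$, and $4N^22^{z+x}$ outputs.

Consider a restriction $T'$ of format $(m_1,m_2,m_3)$ and volume $v'$. Its coefficient tensor lies in $V_1\otimes V_2\otimes V_3$, where the factors have dimensions $m_1m_2$, $m_2m_3$ and $m_3m_1$. Divide the three counts above by these dimensions, and call the ratios $t_1,t_2,t_3$. Their geometric mean is
\[
t=4(N^4/v')^{2/3},
\]
which is the same for all boxes. Suppose $\min_at_a\in(2^{-u-1}t,2^{-u}t]$ for an integer $u\ge0$. Then all three ratios lie in $(2^{-u-1}t,2^{2u+2}t)$. Since $t_1$ is a constant multiple of $2^{-z}$ and $t_2$ of $2^{-x}$, at most $(3u+4)^2$ boxes have this property. The sum of $\min_at_a$ over all boxes is therefore $O(t)$.

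Assign each part to a factor that attains its minimum. We obtain subspaces $W_a\subseteq V_a$ with $\sum_a\dim W_a/\dim V_a=O(t)$ and
\[
T'\in W_1\otimes V_2\otimes V_3+V_1\otimes W_2\otimes V_3+V_1\otimes V_2\otimes W_3 .
\]
The projections onto the three summands commute, so the projection onto their sum is at most the sum of the projections. Each flattening of $\M$ has full rank and equal singular values. Hence the projection of $\M$ onto the $a$th summand has squared norm $v'\dim W_a/\dim V_a$. It follows that $\rho(T')=O(t)$. If $\rho(T')\ge1/27$, then $v'=O(N^4)$, as claimed.
\end{proof}

\end{document}
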